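# One Labelled Descriptor Token Lets One-Layer Linear Transformers Learn Mean-Varying Regressions In-Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Ge showed that a one-layer linear Transformer trained by gradient flow can use the input mean as a task descriptor for in-context linear regression. Their theorem attaches the descriptor to every example, and they left the removal of this duplication open. We settle the question for one-layer linear attention in their Gaussian model, using embeddings with constant indicator rows. The rates below are for dimension $d\ge2$, $n$ examples, and a covariance whose eigenvalues are bounded above and below.

If a single prefix token holds the input mean and the mean label, the optimal loss is $\Theta(d^2/(d+n))$, the same order as under full duplication. If the input mean alone is attached to the query and to $k$ examples, the optimal loss is $\Theta(d^2/(d+k))$, however large $n$ is. Neither re-encoding the mean nor adding heads improves the leading constant of this second rate as $d,n\to\infty$. In both cases, and for every $n$, population gradient flow from a small Gaussian initialization of all weights converges to a global minimizer with high probability.

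## 1. Introduction

In-context learning (ICL) is the ability of a model to solve a new task from its prompt alone. Linear regression is a standard test case (Garg et al., 2022). One layer of linear self-attention (LSA) can perform a step of gradient descent on the examples (Von Oswald et al., 2023), and a preconditioned step is optimal for this architecture (Ahn et al., 2023; Mahankali et al., 2023). Gradient flow finds this step from a block-structured initialization (Zhang et al., 2024).

Prompts also contain descriptions of the task. Huang & Ge (2024) model this by letting the input mean $\mu$ vary across tasks and supplying $\mu$ as a descriptor. With infinitely many examples and a block-structured initialization, they prove that gradient flow reaches zero loss by learning to subtract $\mu$ from the keys. They name two limitations: the number of examples is infinite, and $\mu$ is copied into every token. The conference version (Huang & Ge, 2025), which is the closest work to ours, treats finitely many examples. To our knowledge, its convergence theorems keep the duplication and the structured initialization, and it examines prefix embeddings experimentally.

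Other work studies descriptions of the regression vector, through trained prompt tokens (Chang et al., 2025) or Bayesian priors (Nguyen et al., 2026). Barnfield et al. (2026) show that one attention layer fails in a model where the input covariance varies across prompts. These results do not say how often a descriptor must appear.

We strengthen the theorem of Huang and Ge in three ways.

1. **One token suffices if it includes the mean label.** A prefix holding $\mu$ and the scalar $\mathbb E[y\mid\text{task}]$ matches full duplication up to a constant that depends on the spectrum bounds of the covariance.
2. **Without that scalar, one LSA layer needs repetition.** We determine the loss with $k$ copies, including its leading constant for large $d,n$ and bounded spectrum. The lower bound allows any encoding of $\mu$ and any number of heads.
3. **Training reaches these optima from small random weights.** No block is set to zero, no balance condition is imposed, and $n$ is arbitrary.

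## 2. Setup: Mean-Varying Linear Regressions with Few Descriptors

We use the task distribution of Huang & Ge (2024). Fix $d\ge2$ and $\Lambda\succ0$. After a rotation, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Write $T=\operatorname{tr}\Lambda$.

**Input sequence.**

1. Sample $\mu$ and $w$ independently from $\mathcal N(0,I_d)$.
2. Sample $x_1,\dots,x_n,x_q$ independently from $\mathcal N(\mu,\Lambda)$.
3. The labels are $y_i=w^\top x_i$, and the target is $y=w^\top x_q$.

**Embedding matrices.** Huang and Ge use

$$E^{\rm dup}=\begin{pmatrix}\mu&\cdots&\mu&\mu\\ x_1&\cdots&x_n&x_q\\ y_1&\cdots&y_n&0\end{pmatrix}.\tag{1}$$

Our first embedding attaches $\mu$ to the query and to only $k$ examples, and adds a constant row:

$$E^{(k)}=\begin{pmatrix}\mu&\cdots&\mu&0&\cdots&0&\mu\\ x_1&\cdots&x_k&x_{k+1}&\cdots&x_n&x_q\\ 1&\cdots&1&1&\cdots&1&1\\ y_1&\cdots&y_k&y_{k+1}&\cdots&y_n&0\end{pmatrix}.\tag{2}$$

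Our second states the mean $(\mu,w^\top\mu)$ of an example once. Two indicator rows distinguish this prefix from the other tokens:

$$E^{\rm pre}=\begin{pmatrix}\mu&0&\cdots&0&0\\ 0&x_1&\cdots&x_n&x_q\\ 1&0&\cdots&0&0\\ 0&1&\cdots&1&1\\ w^\top\mu&y_1&\cdots&y_n&0\end{pmatrix}.\tag{3}$$

Compared with (1), this reveals one extra number, the label at $x=\mu$.

**Model architecture.** As in Zhang et al. (2024) and Huang & Ge (2024), the prediction $\hat y$ is the bottom-right entry of

$$f_{\rm LSA}(E;W)=E+W^{PV}E\,\frac{E^\top W^{KQ}E}{n}.\tag{4}$$

A multi-head model sums several attention terms of this form. We train a single head.

**Initialization.**

**Assumption 2.1.** All entries of $W^{KQ}(0)$ and $W^{PV}(0)$ are independent $\mathcal N(0,\sigma^2)$ variables.

**Training procedure.** We run gradient flow on the population loss:

$$L(W)=\tfrac12\mathbb E(\hat y-y)^2,\qquad \dot W=-\nabla L(W).\tag{5}$$

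Let $L_*=\inf_WL(W)$. For $E^{\rm dup}$ we also allow $n=\infty$, meaning that $EE^\top/n$ is replaced by its limit.

## 3. One Labelled Descriptor Replaces Duplication

For $0\le k\le n<\infty$, define

$$\Psi_{n,k}=\frac12\sum_{j=1}^d\frac{\lambda_jX_j}{\lambda_j^2+X_j},\qquad X_j=\frac{(d+T+\lambda_j)\lambda_j}{n}+\frac{(d+T/n)(1-k/n)\,T}{dk+T}.\tag{6}$$

When $\kappa^{-1}I\preceq\Lambda\preceq\kappa I$, the letters $c,C$ and the constants hidden in $\asymp$ are positive and depend only on $\kappa$.

**Theorem 3.1 (Main result).** *Let $d\ge2$, $\Lambda\succ0$ and $1\le k\le n<\infty$, and use any of the embeddings (1)–(3). For (1), $n=\infty$ is also allowed. For every $\delta\in(0,1)$ there is $\sigma_0>0$ with the following property. Under Assumption 2.1 with $0<\sigma\le\sigma_0$, with probability at least $1-\delta$, the gradient flow (5) converges to a global minimizer of $L$, exponentially fast as $t\to\infty$. Moreover:*

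*(a) For $E^{(k)}$,*

$$(1-d^{-1/2})\,\Psi_{n,k}\le L_*\le(1+4d^{-1/2})\,\Psi_{n,k}+\frac{T}{2n}.$$

*(b) If $\kappa^{-1}I\preceq\Lambda\preceq\kappa I$, one can take $\sigma_0=c\,\delta^Cd^{-9/4}$ for all $n$ and $k$, and*

$$L_*\asymp\frac{d^2}{d+n}\ \text{ for }E^{\rm pre}\text{ and }E^{\rm dup},\qquad L_*\asymp\frac{d^2}{d+k}\ \text{ for }E^{(k)}.$$

The dependence on $k$ cannot be removed by a better encoding of $\mu$.

**Theorem 3.2 (Lower bound).** *Let $d\ge2$, $\Lambda\succ0$ and $0\le k\le n<\infty$. Let the example tokens be $(c_i,x_i,y_i)$ and the query token be $(c_q,x_q,0)$, with codes $c_i,c_q$ of any finite dimension. Suppose $c_1,\dots,c_k,c_q$ are arbitrary measurable functions of $\mu$, while $c_{k+1},\dots,c_n$ are deterministic. Allow finitely many further tokens that are functions of $\mu$ and have label entry $0$. Then every one-layer LSA model, with any number of heads, has loss at least $(1-d^{-1/2})\Psi_{n,k}$.*

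For bounded spectrum, the head trained on $E^{(k)}$ is therefore optimal in this whole class up to a factor $1+O(d^{-1/2}+n^{-1})$. When $\Lambda=I$,

$$\lim_{n\to\infty}\Psi_{n,k}=\frac{d^2}{2(d+k+1)}.$$

Predicting $w^\top\mu$ and ignoring the query has loss $d/2$. So on the order of $d$ copies are needed to beat this baseline by a constant factor. The case $k=0$ covers a prefix that holds $\mu$ but no label.

*Remark 3.3.* The convergence claim follows from Theorem A.1, which does not assume Gaussian data and also gives an explicit $O(1/t)$ bound. For $E^{\rm dup}$ with $n=\infty$, let $t\to\infty$ and then $\sigma\to0$. The weights that affect the prediction then tend, up to a global sign, to the minimizer in Theorem 3.1 of Huang & Ge (2024).

**Label Averaging.** Let $\bar y$ be the average label. The minimizer of Huang and Ge predicts

$$\hat y=\Big(\frac1n\sum_{i=1}^ny_ix_i-\bar y\,\mu\Big)^{\!\top}\Lambda^{-1}x_q .\tag{7}$$

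The descriptor enters only through $\bar y\mu$. The matrix $EE^\top$ multiplies a label by a descriptor only when they share a token. Hence $k$ copies supply an average of $k$ labels, which estimates $w^\top\mu$ with mean squared error $T/k$. The labelled prefix supplies $(w^\top\mu)\mu$ directly.

Simply replacing $\bar y$ by $w^\top\mu$ in (7) adds the error $(\bar y-w^\top\mu)\,\mu^\top\Lambda^{-1}x_q$, whose mean square has order $d^3/n$. The indicator rows let the model center the second factor, which reduces this to $d^2/n$.

## 4. Conclusions and Limitations

For one layer of linear attention, duplicating the descriptor serves to average labels. The loss is governed by the number of copies, and one token carrying the mean label makes the copies unnecessary. Gradient flow from small random weights finds the optimum in each case.

The lower bound concerns one linear layer and does not apply to deeper or softmax models. We analyze population gradient flow with merged weight matrices. The admissible initialization scale is polynomial in $d$ and $\delta$, but its constant is very small and deteriorates exponentially with $\kappa$. We have not tried to optimize it.

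## A. Omitted proofs

### A.1. Proof Sketch

We state the lemmas and derive the theorems from them here. The lemmas are proved in Section A.2. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the $L^2$ norm of a random variable.

Let $u^\top$ be the last row of $W^{PV}$. Let $z$ be the query token with its identically zero coordinates deleted, and let $U$ consist of the columns of $W^{KQ}$ that multiply $z$. The remaining weights neither affect the loss nor move. With $G=EE^\top/n$, separating the label coordinate gives

$$\hat y=u^\top GUz,\qquad G=\begin{pmatrix}G_a&h\\h^\top&G_y\end{pmatrix},\quad u=\begin{pmatrix}p\\v\end{pmatrix},\quad U=\begin{pmatrix}A\\b^\top\end{pmatrix}.\tag{8}$$

Write $\theta=(v,A,p,b)$. Expanding (8),

$$\hat y=h^\top Mz+F,\qquad M=vA+pb^\top,\qquad F=p^\top G_aAz+vG_y\,b^\top z.\tag{9}$$

Define the convex quadratic $Q(M)=\frac12\|h^\top Mz-y\|^2$. Let $\mathcal H$ be its Hessian and $\nu$ the smallest positive eigenvalue of $\mathcal H$. Put

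$$R_0=\mathbb E[y\,hz^\top],\qquad r=|R_0|,\qquad R=-\nabla Q(M)=R_0-\mathcal HM.$$

We need four properties of the law of $(G,z,y)$.

- **(C1)** The law of $(G_a,G_y,z,h,y)$ is unchanged when $(h,y)$ is negated.
- **(C2)** $y\in L^2$, and there are $K,\gamma>0$ with $\|\hat y\|\le K|u||U|$ and $\|F\|^2\ge\gamma v^2|b|^2$ for all $\theta$.
- **(C3)** If $h^\top Bz=0$ almost surely for a fixed matrix $B$, then $G_aBz=0$ almost surely.
- **(C4)** $r>0$ and $\|R_0\|_{\rm op}\le\rho r$ for some $\rho\in[\frac12,1)$.

Set $\ell=\sqrt r/K$, $\theta_+=(1,R_0/r,0,0)/\sqrt2$, $\omega=|\langle\theta(0),\theta_+\rangle|$ and $L_0=\frac12\|y\|^2$.

**Theorem A.1.** *Assume (C1)–(C4), $\omega>0$, and*

$$\zeta:=\frac{|\theta(0)|}{\ell^{1-\rho}\,\omega^\rho}\le e^{-5000K^2/\gamma}.\tag{10}$$

*Then gradient flow converges to a global minimizer, exponentially fast as $t\to\infty$. For $t>t_0:=r^{-1}\log(\ell/(10\omega))$,*

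$$L(\theta(t))-L_*\le\frac{601K^2L_0}{\nu r\,(t-t_0)}.\tag{11}$$

To prove this, replace $(G,y,\theta,t)$ by $(G/K,\,Ky/r,\,\theta/\ell,\,rt)$. This preserves gradient flow and the statements (10) and (11). So we assume $K=r=1$ in Lemmas A.2–A.5 and in the proof of Theorem A.1. Then (C2) gives $\gamma,\nu\le1$ and

$$\|h^\top Bz\|\le|B|,\qquad\|p^\top G_aBz\|\le|p||B|\qquad\text{for all }p,B.\tag{12}$$

Write $D=L_0-L$, $\mathcal E=L-L_*$ and $\eta^2=|p|^2+|b|^2$.

The structured initialization of earlier work forces $\eta\equiv0$. Here we must control $\eta$, starting from identity (14) below. The parity and conservation arguments in the first lemma are standard (Ahn et al., 2023; Mahankali et al., 2023; Zhang et al., 2024).

**Lemma A.2.** *We have $L=Q(M)+\frac12\|F\|^2$ and $L_*=\min Q$. Along the flow, $|u|^2-|U|^2$ is constant, and*

$$\dot A=vR-\mathbb E[F\,G_apz^\top],\tag{13}$$

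$$\tfrac12\tfrac{d}{dt}\eta^2=2p^\top Rb-\|F\|^2.\tag{14}$$

The flow leaves the origin along $\theta_+$ before $\eta$ can grow. This is a spectral phase of the kind studied by Stöger & Soltanolkotabi (2021) and Kumar & Haupt (2025).

**Lemma A.3.** *Under (10), $t_0>0$, $|\theta(0)|\le\zeta$, $D(t_0)\ge1/300$ and $\eta(t_0)\le2\zeta$.*

The next lemma is the main step. It charges all later growth of $\eta$ to the decrease of the loss, so the bound does not depend on how long training takes. This is why $\sigma_0$ can be chosen independently of $n$ and $k$.

**Lemma A.4.** *Under (10), for all $t\ge t_0$ we have $v^2\ge1/600$ and*

$$\eta(t)^2+\int_{t_0}^t\|F\|^2\,ds\le4\zeta^2e^{9600/\gamma}<\frac{\sqrt\gamma}{4800}.$$

Finally we need an error bound. We derive it from quadratic growth, an implication studied in general by Rebjock & Boumal (2024).

**Lemma A.5.** *Under (10), there is $c'>0$ such that $|\nabla L|^2\ge c'\mathcal E$ at every time $t\ge t_0$ with $\mathcal E\le c'$.*

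*Proof of Theorem A.1.* Let $t\ge t_0$. By (12) and (13), $|v||R|\le|\dot A|+|p|\,\|F\|$. Since $|\dot A|^2\le\dot D$, Lemma A.4 gives $|R|^2\le1200\dot D+2\|F\|^2$. Hence

$$\mathcal E\le\frac{|R|^2}{2\nu}+\frac12\|F\|^2\le\frac{600\dot D+2\|F\|^2}{\nu}.$$

We have $\int_{t_0}^\infty\dot D\le L_0$ and $2\int_{t_0}^\infty\|F\|^2\le1/2400\le D(t_0)\le L_0$. So $\int_{t_0}^\infty\mathcal E\le601L_0/\nu$. As $\mathcal E$ is nonincreasing, (11) follows.

In particular, Lemma A.5 applies at all large times. It gives $\dot{\mathcal E}\le-c'\mathcal E$ and, while $\mathcal E>0$, also $|\dot\theta|\le-\frac{2}{\sqrt{c'}}\frac d{dt}\sqrt{\mathcal E}$. Thus $\theta(t)$ converges, and its distance to the limit is at most $2\sqrt{\mathcal E(t)/c'}$, which decays exponentially. □

We return to the regression problem in its original units. Let $a_i$ and $a_q$ be the tokens without their label entries. Let $\mathcal I=\{1,\dots,n\}$. For $E^{\rm pre}$, add the prefix to $\mathcal I$ as index $0$ and put $x_0=\mu$. Then $h=\frac1n\sum_{i\in\mathcal I}a_i\,w^\top x_i$, and integrating over $w$ gives

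$$2Q(M)=\mathbb E\Big|\frac1n\sum_{i\in\mathcal I}x_i\,(a_i^\top Mz)-x_q\Big|^2.\tag{15}$$

**Lemma A.6.** *Let $\kappa^{-1}I\preceq\Lambda\preceq\kappa I$. Every setting of Theorem 3.1 satisfies (C1)–(C4) with $K=Cd$, $\gamma=cd^2$, $r\ge d^{3/2}$ and $\rho\le1-c$. For $d\ge C$ one can take $\rho=1/2$.*

The loss bounds reduce to one coordinate of the query at a time. Let $\hat\Sigma=\frac1n\sum_{i=1}^nx_ix_i^\top$ and $\bar x_k=\frac1k\sum_{i=1}^kx_i$. For $g\in\mathbb R$ and a measurable function $f$, put

$$V_j(g,f)=\mathbb E\big|g\hat\Sigma e_j+f(\mu)\bar x_k-e_j\big|^2.$$

When $k=0$, we set $f=0$ and omit that term.

**Lemma A.7.** *For all $g$ and $f$,*

$$V_j(g,f)\ge(1-d^{-1/2})\frac{X_j}{\lambda_j^2+X_j}.$$

*If $k\ge1$, there are numbers $g_j,f_j$ such that $g=g_j$ and $f(\mu)=f_j\mu_j$ give*

$$V_j(g,f)\le(1+4d^{-1/2})\frac{X_j}{\lambda_j^2+X_j}.$$

Below, $\xi_i=x_i-\mu$, $\xi_q=x_q-\mu$, $\bar\xi=\frac1n\sum_{i=1}^n\xi_i$ and $\hat\Lambda=\frac1n\sum_{i=1}^n\xi_i\xi_i^\top$. Thus $\hat\Sigma=\mu\mu^\top+\mu\bar\xi^\top+\bar\xi\mu^\top+\hat\Lambda$.

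*Proof of Theorem 3.2.* Summing (9) over heads gives $\hat y=h^\top Mz+F$ for a fixed matrix $M$, where $F$ is even in $w$ and $h^\top Mz-y$ is odd. So $L\ge Q(M)$. Tokens with label $0$ do not enter $h$, so (15) holds.

The vector in (15) is affine in $\xi_q$, which is centered and independent of everything else. Dropping its constant part gives

$$2Q(M)\ge\sum_j\lambda_j\,\mathbb E\Big|\hat\Sigma g^{(j)}+\frac1n\sum_{i=1}^nf^{(j)}_i(\mu)\,x_i-e_j\Big|^2.$$

Here $g^{(j)}\in\mathbb R^d$ is deterministic, and $f_i^{(j)}$ is constant for $i>k$.

Fix $j$. The expectation is convex in $(g,f_1,\dots,f_n)$. For every diagonal sign matrix $O$, the inputs $(\mu,x_i)$ and $(O\mu,Ox_i)$ have the same law. The expectation is therefore invariant under

$$g\mapsto O_{jj}Og,\qquad f_i(\mu)\mapsto O_{jj}f_i(O\mu).\tag{16}$$

It is also invariant under permutations of $f_1,\dots,f_k$. Averaging over these symmetries cannot increase it. The averaging makes $g$ a multiple of $e_j$, makes $f_i=0$ for $i>k$, and makes $f_1=\dots=f_k$. The expectation then has the form $V_j$, and Lemma A.7 finishes the proof. □

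*Proof of Theorem 3.1.* **Convergence.** Every $\Lambda\succ0$ satisfies the hypothesis of Lemma A.6 for some $\kappa$. The vector $\theta$ has $N\le Cd^2$ entries. By Markov's inequality and the bound on the Gaussian density, with probability at least $1-\delta$ we have

$$|\theta(0)|\le\sigma\sqrt{2N/\delta}\qquad\text{and}\qquad\omega\ge\sigma\delta/2.$$

On this event, (10) holds whenever

$$\sigma\le\ell\,\Big[e^{-5000K^2/\gamma}\,(\delta/2)^\rho\sqrt{\delta/(2N)}\Big]^{1/(1-\rho)}.$$

By Lemma A.6, $K^2/\gamma\le C$ and $\ell\ge cd^{-1/4}$. When $\rho=1/2$, the right side is at least $c\delta^2d^{-9/4}$. For the remaining bounded range of $d$, it is at least $c\delta^C$. Theorem A.1 now gives convergence, with the stated $\sigma_0$.

**The loss for $E^{(k)}$.** The lower bound is Theorem 3.2. For the upper bound, take $g_j,f_j$ from Lemma A.7. Since $\xi_q$ is linear in $z=(\mu,x_q,1)$, there is $M$ with

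$$a_i^\top Mz=1+\sum_j\xi_{q,j}\Big(g_jx_{i,j}+\frac nkf_j\mu_j\mathbf 1_{i\le k}\Big).$$

The vector in (15) becomes $\bar\xi+\sum_j\xi_{q,j}(g_j\hat\Sigma e_j+f_j\mu_j\bar x_k-e_j)$. So $2Q=T/n+\sum_j\lambda_jV_j$, which proves (a).

For bounded spectrum,

$$X_j\asymp\frac dn+\frac{d(1-k/n)}{k+1}\asymp\frac d{k+1},$$

as one sees by separating $k\le n/2$ from $k>n/2$. Hence $\Psi_{n,k}\asymp d^2/(d+k)$ and $T/n\le C(d^{-1}+n^{-1})\Psi_{n,k}$. This proves (b) for $E^{(k)}$.

**Upper bounds for $E^{\rm pre}$ and $E^{\rm dup}$.** Put $\tilde x=\Lambda^{-1}x_q$ and $\tau=\operatorname{tr}\Lambda^{-1}=\mathbb E\,\mu^\top\tilde x$. For $E^{\rm pre}$ we have $a_0=(\mu,0,1,0)$, $a_i=(0,x_i,0,1)$ and $z=(x_q,1)$. So there is $M$ with

$$a_0^\top Mz=n(\tau-\mu^\top\tilde x),\qquad a_i^\top Mz=x_i^\top\tilde x-\tau\quad(i\ge1).$$

The vector in (15) is then

$$\mu\,\bar\xi^\top\tilde x+(\hat\Lambda-\Lambda)\tilde x+\bar\xi\,(\mu^\top\tilde x-\tau).\tag{17}$$

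The three terms have second moments

$$\frac{\mathbb E[|\mu|^2\tilde x^\top\Lambda\tilde x]}n,\qquad\frac{\mathbb E[T\tilde x^\top\Lambda\tilde x+\tilde x^\top\Lambda^2\tilde x]}n,\qquad\frac{T(2|\Lambda^{-1}|^2+\tau)}n.$$

Each is at most $Cd^2/n$. For $E^{\rm dup}$, the predictor (7) leaves only the first two terms of (17), and it has zero loss when $n=\infty$. For both embeddings, $M=0$ has loss at most $Cd$. Hence $L_*\le Cd^2/(d+n)$.

**Lower bounds for $E^{\rm pre}$ and $E^{\rm dup}$.** For $E^{\rm dup}$, use Theorem 3.2 with $k=n$. For $E^{\rm pre}$, the coefficient of $\xi_{q,j}$ in (15) has the form $\hat\Sigma g+f_0(\mu)\mu+f_1\bar x_n-e_j$, with $g$ and $f_1$ deterministic. Averaging over (16), we may take $f_1=0$ and replace $g$ by $ge_j$ with $g$ scalar.

Given $\mu$, the mean of this coefficient is $(g\lambda_j-1)e_j$ plus a multiple of $\mu$. Its squared norm is therefore at least $(1-\mu_j^2/|\mu|^2)(g\lambda_j-1)^2$. The fluctuation is $g(\hat\Lambda-\Lambda)e_j$ plus uncorrelated terms linear in $\bar\xi$, so it contributes at least $g^2\lambda_jT/n$. Using $\mathbb E[\mu_j^2/|\mu|^2]=1/d$ and minimizing over $g$,

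$$2L_*\ge\Big(1-\frac1d\Big)\sum_j\frac{\lambda_jT}{n\lambda_j+T}\ge\frac{cd^2}{d+n}.\qquad□$$

### A.2. Proofs of the Lemmas

*Proof of Lemma A.2.* By (C1), $F$ is orthogonal to $h^\top Mz-y$ in $L^2$. This gives the decomposition of $L$. The least-squares objective $Q$ has a minimizer, and any $M$ is realized with $F=0$ by $\theta=(1,M,0,0)$. So $L_*=\min Q$.

The loss is invariant under $(u,U)\mapsto(su,U/s)$. Hence $\langle\nabla_uL,u\rangle=\langle\nabla_UL,U\rangle$, which is the conservation law. Differentiating the decomposition gives (13) and

$$\dot p=Rb-\mathbb E[F\,G_aAz],\qquad\dot b=R^\top p-v\,\mathbb E[F\,G_yz].$$

Taking inner products with $p$ and $b$ and adding gives (14). □

*Proof of Lemma A.3.* Since $L(-\theta)=L(\theta)$, assume $\langle\theta(0),\theta_+\rangle=\omega$. From $\omega\le|\theta(0)|=\zeta\omega^\rho$ we get $\omega\le\zeta<10^{-3}$. So $t_0>0$ and $|\theta(0)|\le\zeta$.

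Let $\mathcal J$ be the symmetric operator with $\frac12\langle\theta,\mathcal J\theta\rangle=\mathbb E[y\hat y]=\langle R_0,M\rangle$. Then

$$D=\tfrac12\langle\theta,\mathcal J\theta\rangle-\tfrac12\|\hat y\|^2,\qquad\dot\theta=\mathcal J\theta-\nabla\tfrac12\|\hat y\|^2.$$

On $(v,A)$, the only nonzero eigenvalues of $\mathcal J$ are $\pm1$, each simple, and $\mathcal J\theta_+=\theta_+$. On $(p,b)$, its eigenvalues have absolute value at most $\|R_0\|_{\rm op}\le\rho$. Also, (C2) gives $|\nabla\frac12\|\hat y\|^2|\le|u||U||\theta|\le|\theta|^3/2$.

Put $\alpha(t)=\omega e^t$ and $\beta(t)=|\theta(0)|e^{\rho t}$. On $[0,t_0]$ we have $\alpha\le1/10$ and $\beta\le\zeta$. Suppose $|\theta|\le2(\alpha+\beta)$ on $[0,t]$, where $t\le t_0$. Duhamel's formula and $3\rho-1\ge1/2$ give

$$|\theta(t)-\alpha\theta_+|\le\beta+16\int_0^te^{t-s}\big(\alpha(s)^3+\beta(s)^3\big)ds\le\beta+8\alpha^3+32\beta^3\le0.08\,\alpha+1.5\,\beta.$$

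This strictly improves the supposed bound, so by continuity it holds on all of $[0,t_0]$. In particular $|\theta(t_0)-\theta_+/10|\le0.01$. Using $\|\hat y\|\le|\theta|^2/2$,

$$D(t_0)\ge\tfrac12(0.09^2-0.01^2)-\tfrac18(0.11)^4>\tfrac1{300}.$$

By (12), $\|R\|_{\rm op}\le\rho+|M|$, and $|M|\le|u||U|\le|\theta|^2/2$. By (14), $\frac d{dt}\eta^2\le2\|R\|_{\rm op}\eta^2$. Finally,

$$\int_0^{t_0}\frac{|\theta|^2}2\le4\int_0^{t_0}(\alpha^2+\beta^2)\le0.02+4\zeta^2<\log2.$$

Grönwall's inequality gives $\eta(t_0)\le2\beta(t_0)\le2\zeta$. □

*Proof of Lemma A.4.* Consider the maximal interval starting at $t_0$ on which $\eta^2<\sqrt\gamma/4800$. It is nonempty by Lemma A.3, and $D\ge1/300$ on it. By conservation,

$$D\le\langle R_0,M\rangle\le\tfrac12(|u|^2+|U|^2)\le v^2+\eta^2+\zeta^2/2.$$

Since $\eta^2+\zeta^2/2\le1/600$, on this interval

$$v^2\ge D/2\ge1/600,\qquad|p|^2\le\sqrt\gamma\,v^2/8.\tag{18}$$

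Solve (13) for $R$. Then apply (12), the bound $|b|\le\|F\|/(\sqrt\gamma|v|)$ from (C2), and (18):

$$\begin{aligned}2p^\top Rb&=\frac2v\Big(p^\top\dot Ab+\mathbb E[F\,p^\top G_a(pb^\top)z]\Big)\\&\le\frac{2|p||\dot A|\,\|F\|}{\sqrt\gamma\,v^2}+\frac{2|p|^2\|F\|^2}{\sqrt\gamma\,v^2}\\&\le\frac{4|p|^2|\dot A|^2}{\gamma v^4}+\frac14\|F\|^2+\frac14\|F\|^2.\end{aligned}$$

Insert this in (14), and use $|\dot A|^2\le\dot D$ and $v^2\ge D/2$:

$$\frac d{dt}\eta^2+\|F\|^2\le\frac{32}{\gamma}\,\frac{\dot D}{D^2}\,\eta^2.$$

The integral of $\dot D/D^2$ from $t_0$ is at most $1/D(t_0)\le300$. Grönwall's inequality, applied to $\eta^2+\int_{t_0}^t\|F\|^2$, bounds this sum by

$$4\zeta^2e^{9600/\gamma}\le4e^{-400/\gamma}<\sqrt\gamma/4800.$$

The interval therefore has no finite endpoint. □

*Proof of Lemma A.5.* Here $O(\cdot)$ hides constants that do not depend on $t\ge t_0$. Let $\Pi$ be the orthogonal projection onto $\ker\mathcal H=\{B:h^\top Bz=0\text{ a.s.}\}$. Let $M_*$ be the minimizer of $Q$ with $\Pi M_*=0$, and put $Y=(I-\Pi)M-M_*$. Then

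$$\mathcal E=\tfrac12\|\Phi\|^2\ \text{ for }\Phi=(h^\top Yz,\,F),\qquad A=\Pi A+\frac{Y+M_*-(I-\Pi)(pb^\top)}{v}.\tag{19}$$

**The trajectory is bounded.** We have $\Pi R=0$, so (13) and (C3) give $\Pi\dot A=0$. Also $|Y|^2\le2\mathcal E/\nu$, and Lemma A.4 bounds $p$, $b$ and $1/v$. So $A$ is bounded by (19), and $v$ is bounded by conservation.

**Quadratic growth.** Let $P_0=\{p:p^\top G_aM_*z=0\text{ a.s.}\}$. Split $p=p_0+p_1$ with $p_0\in P_0$ and $p_1\perp P_0$. We have $|Y|=O(\sqrt{\mathcal E})$, and (C2) gives $|b|=O(\sqrt{\mathcal E})$. By (C3), $G_a(\Pi M)z=0$, so

$$p_1^\top G_aM_*z=v\,(F-vG_y\,b^\top z)+p^\top G_a(pb^\top)z-p^\top G_aYz.$$

The right side has $L^2$ norm $O(\sqrt{\mathcal E})$. The map $p_1\mapsto p_1^\top G_aM_*z$ is injective on $P_0^\perp$. Hence $\chi=(Y,b,p_1)$ satisfies $|\chi|=O(\sqrt{\mathcal E})$.

**The gradient bound.** By (19), $(v,\Pi A,p_0,\chi)$ are smooth coordinates on $\{v\ne0\}$. Both $\theta$ and $\Phi$ are polynomial in these coordinates and $1/v$. By (C3), $\Phi=0$ when $\chi=0$.

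Let $\partial$ denote the derivative in direction $\chi$, with the other coordinates fixed. Taylor's theorem gives $\|\partial\Phi-\Phi\|=O(|\chi|^2)$. Hence, when $\mathcal E$ is small,

$$\partial L=\langle\Phi,\partial\Phi\rangle=2\mathcal E+O(\mathcal E^{3/2})\ge\mathcal E.$$

On the other hand, $\partial L=O(|\nabla L|\,|\chi|)=O(|\nabla L|\sqrt{\mathcal E})$. The lemma follows. □

*Proof of Lemma A.6.* For $n=\infty$, read averages over examples as conditional expectations given the task, and drop the query's contribution to $G$.

**(C1).** Replace $w$ by $-w$.

**(C2).** We have $|\hat y|\le|u|\,(\operatorname{tr}G)\,|Uz|$. There are at most $3n$ tokens, and the squared norm of each has $L^4$ norm at most $Cd$. So $\|\operatorname{tr}G\|_{L^4}\le Cd$. The vector $z$ is Gaussian with $\|\mathbb Ezz^\top\|_{\rm op}\le C$, so $|Uz|$ has $L^4$ norm at most $C|U|$. Hölder's inequality gives $K=Cd$.

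Next, $G_y=w^\top Sw$ with $S=\frac1n\sum_{i\in\mathcal I}x_ix_i^\top$, while $G_a$ and $z$ do not involve $w$. Bound $\|F\|^2$ below by its expected variance over $w$. Then use Jensen's inequality and $\mathbb E[S\mid\mu,x_q]\succeq\mu\mu^\top$:

$$\|F\|^2\ge2v^2\,\mathbb E[|S|^2(b^\top z)^2]\ge2v^2\,\mathbb E[|\mu|^4(b^\top z)^2].$$

Write $b^\top z=b_1^\top\mu+b_2^\top\xi_q+b_3$, so that $|b|\le C|(b_1,b_2,b_3)|$. The last expectation equals

$$(d+2)(d+4)|b_1|^2+d(d+2)(b_2^\top\Lambda b_2+b_3^2)\ge cd^2|b|^2.$$

**(C3).** Suppose $h^\top Bz=0$ almost surely and $n<\infty$. Then $\sum_{i\in\mathcal I}x_i(a_i^\top Bz)$ is the zero polynomial in $(\mu,x_1,\dots,x_n,x_q)$. For $i\ge1$, only the $i$-th summand involves $x_i$, and it vanishes at $x_i=0$. So each of these summands is zero, and hence so is the prefix summand if there is one.

Thus $a_i^\top Bz\equiv0$ for all $i\in\mathcal I$. Substituting $x_1=x_q$ turns $a_1$ into $a_q$, so $a_q^\top Bz\equiv0$ as well. Therefore $G_aBz=0$.

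For $n=\infty$, split the rows of $B$ into $B_\mu$ and $B_x$. Then

$$h^\top Bz=w^\top\big(\Lambda B_xz+\mu\mu^\top(B_\mu+B_x)z\big).$$

The two terms have degrees one and three in $z$, so both vanish. This forces $B_x=0$ and $\mu^\top B_\mu z\equiv0$, and again $G_aBz=0$. In this case $\ker\mathcal H$ consists of the matrices whose top-left block is antisymmetric and whose other blocks are zero.

**(C4).** We have $R_0=\frac1n\sum_{i\in\mathcal I}\mathbb E[(x_i^\top x_q)\,a_iz^\top]$. Since $\|x_i^\top x_q\|\le Cd$, Hölder's inequality gives $\|R_0\|_{\rm op}\le Cd$. The block of $R_0$ indexed by the $x$-coordinates is

$$\mathbb E(\Lambda+\mu\mu^\top)^2=\Lambda^2+2\Lambda+(d+2)I.$$

So $R_0$ has at least $d$ singular values that are at least $d$. This gives $r\ge d^{3/2}$ and $\|R_0\|_{\rm op}^2/r^2\le C^2/(C^2+d-1)$. Both claims about $\rho$ follow, since $d\ge2$. □

*Proof of Lemma A.7.* Write $\lambda=\lambda_j$, $m=|\mu|^2$, $s=f(\mu)+g\mu_j$, $\epsilon=1/k-1/n$ and $\bar\xi_k=\bar x_k-\mu$. For $k=0$, omit every term containing $f$ or $\epsilon$. The vector inside $V_j$ equals

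$$\big[s\mu+(g\lambda-1)e_j\big]+\big[g\,(e_j^\top\bar\xi)\,\mu+s\bar\xi\big]+f(\mu)(\bar\xi_k-\bar\xi)+g(\hat\Lambda-\Lambda)e_j.$$

Given $\mu$, the first term is deterministic. The other three are centered and mutually uncorrelated, because $\bar\xi$ is uncorrelated with $\bar\xi_k-\bar\xi$ and odd Gaussian moments vanish. Their conditional second moments are

$$\frac{g^2\lambda m+s^2T+2sg\lambda\mu_j}{n},\qquad\epsilon T(s-g\mu_j)^2,\qquad\frac{g^2\lambda(T+\lambda)}n.$$

Hence $V_j=V^\circ+\mathbb E[2s\mu_j(g\lambda-1)+2s\mu_jg\lambda/n]$, where

$$V^\circ=(g\lambda-1)^2+\frac{(d+T+\lambda)\lambda}{n}g^2+\mathbb E\big[(m+T/n)s^2+\epsilon T(s-g\mu_j)^2\big].$$

Since $\lambda\le T$, the following bounds hold pointwise:

$$2|s\mu_j(g\lambda-1)|\le d^{-1/2}\Big(ms^2+\frac{d\mu_j^2}{m}(g\lambda-1)^2\Big),$$

$$2|s\mu_jg\lambda|\le d^{-1/2}\big(Ts^2+d\mu_j^2\lambda g^2\big).$$

They show that $V_j$ is infinite if $V^\circ$ is. Otherwise, using $\mathbb E\mu_j^2=1$ and $\mathbb E[\mu_j^2/m]=1/d$, they give

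$$|V_j-V^\circ|\le d^{-1/2}V^\circ.\tag{20}$$

**Lower bound.** For $k\ge1$, minimizing pointwise over $s$ bounds the expectation in $V^\circ$ below by $g^2\,\mathbb E[\mu_j^2\phi(m)]$, where

$$\phi(m)=\frac{(m+T/n)\,\epsilon T}{m+T/k}=\epsilon T-\frac{(\epsilon T)^2}{m+T/k}.$$

This is a convex function of $1/m$. Under the probability measure obtained by weighting with $\mu_j^2$, the mean of $1/m$ is $1/d$. Jensen's inequality therefore gives $\mathbb E[\mu_j^2\phi(m)]\ge\phi(d)$, and $\phi(d)$ is the second term of $X_j$ in (6).

For $k=0$ we have $s=g\mu_j$, so the expectation in $V^\circ$ is $(d+2+T/n)g^2$. The second term of $X_j$ is then $d+T/n$. In both cases,

$$V^\circ\ge(g\lambda-1)^2+X_jg^2\ge\frac{X_j}{\lambda^2+X_j}.$$

Together with (20), this proves the lower bound.

**Upper bound.** Take $s=s_0\mu_j$ for a constant $s_0$, so that $f(\mu)=(s_0-g)\mu_j$. Since $\mathbb E[m\mu_j^2]=d+2$,

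$$V^\circ\le\Big(1+\frac2d\Big)\Big[(g\lambda-1)^2+\frac{(d+T+\lambda)\lambda}ng^2+\Big(d+\frac Tn\Big)s_0^2+\epsilon T(s_0-g)^2\Big].$$

The minimum of the bracket over $s_0$ and $g$ is $X_j/(\lambda^2+X_j)$. Now apply (20) and $(1+d^{-1/2})(1+2/d)\le1+4d^{-1/2}$, which holds for $d\ge2$. □

*Proof of the limit in Remark 3.3.* Write $\theta(0)=\sigma\hat\theta$ for a fixed standard Gaussian vector $\hat\theta$. Almost surely $\zeta$ is proportional to $\sigma^{1-\rho}$, so (10) holds for small $\sigma$. At the limit of the flow, $b=0$ and $Y=0$, so (19) gives $A=\Pi A(0)+M_*/v$.

As $\sigma\to0$, we have $\Pi A(0)\to0$, and $p\to0$ by Lemma A.4. Conservation then gives $v^4\to|M_*|^2$. For $n=\infty$, the matrix

$$\begin{pmatrix}0&-\Lambda^{-1}\\0&\Lambda^{-1}\end{pmatrix}$$

has zero loss and is orthogonal to the kernel found in the proof of Lemma A.6. It therefore equals $M_*$. Thus $|v|\to(2|\Lambda^{-1}|^2)^{1/4}$ and $vA\to M_*$, which is the minimizer of Huang & Ge (2024) up to sign. □
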